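# Tail-Latency-Aware Pinching-Antenna Placement under Coverage Constraints: Local Minima, Hardness, and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In synchronous wireless federated learning (FL) with a pinching antenna (PA), training time depends on both the PA position and the client sampling distribution. Lin and Ding minimize a bound on this time by enumerating ordering breakpoints and stationary positions, and they propose participation floors to keep slow clients in training. This paper shows how far exact placement can be improved once such coverage is enforced. With floors alone and any fixed per-round sample size $K\ge3$, we construct $N$-client systems with no ordering breakpoint whose envelope objective has $N^{\Omega(\log N)}$ separated local minima. With floors and caps and any fixed $K\ge2$, this happens even when the participation problem is strictly convex. In this two-sided model, the Exponential Time Hypothesis gives a constant $\gamma>0$ such that relative accuracy $\epsilon$ cannot be reached in time $n^{O(1)}\epsilon^{-\gamma}$, where $n$ is the input length. Conversely, time polynomial in $n$ and $1/\epsilon$ suffices in both models. The lower bounds are worst-case statements and do not cover unconstrained sampling.

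## I. Introduction

A round of synchronous FL ends only when its slowest participant has uploaded. Favoring fast clients shortens the rounds, but under non-IID data it increases their number. Pinching-antenna systems (PASS) offer a second control, since moving the radiating point along a waveguide changes every uplink latency [2].

Lin and Ding [1] optimize the two controls together. They cut the waveguide at the positions where the latency ordering changes, and then enumerate the stationary positions in each piece. They also show that optimal sampling can nearly exclude slow clients, and suggest the floors $q_i\ge\eta p_i$ as a remedy [1, Remark 4]. Placement is a search over one scalar, so one may expect an efficient exact method.

*a) PA placement:* Some single-PA objectives can be minimized by bisection [3]. For FL objectives, recent designs use one-dimensional search [4], [5] or branch-and-bound [6]. The procedure in [1] is globally optimal if all inner problems are solved and all candidates are found, but the number of candidates is not bounded there. We know of no superpolynomial lower bound for placing a single PA.

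*b) Straggler-aware sampling:* For fixed latencies, Luo et al. [7] formulate the product of the expected round time and a convergence factor, and solve an approximation of it. In [1], the exact product is analyzed through a KKT recursion that couples clients adjacent in latency order. Our constructions use this coupling to pass information between clients.

*c) Optimization over one parameter:* Parametric shortest paths can have $N^{\Omega(\log N)}$ linear pieces [8], [9], even in planar graphs [10]. General parametric quadratic programs can have exponentially many pieces [11], and bilevel linear programming with one upper-level variable is NP-hard [12]. These constructions design a graph or a matrix, and the piece counts do not by themselves produce local minima. In PASS-enabled FL the coupling is dictated by the expected maximum latency, so these results do not apply directly.

The contributions of this paper are as follows:

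- For participation floors and fixed $K\ge3$, we show that a single ordering interval can contain $N^{\Omega(\log N)}$ separated local minima. Candidate enumeration is therefore superpolynomial in $N$, even with an exact inner solver.
- For floors and caps and fixed $K\ge2$, we prove under the Exponential Time Hypothesis (ETH) a lower bound against all deterministic algorithms. It holds with a constant ordering and a strictly convex inner problem.
- For fixed $K$, we give a fully polynomial approximation scheme in both models. In the two-sided model under ETH, its dependence on $1/\epsilon$ can be improved only in the exponent.

*d) Organization:* Section II describes the model. Section III treats participation floors. Section IV treats two-sided coverage and gives the approximation scheme. Section V concludes, and the longer proofs are in the appendices.

## II. System Model

We use the model of [1]. The PA is activated at $x\in[0,L]$. Client $i$ has projection $u_i\in\mathbb R$ and transverse distance $r_i>0$. Its latency is

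$$t_i(x)=t_i^{\rm comp}+\frac{s_i}{\ln\big(1+\Gamma_i/d_i(x)^2\big)},\qquad d_i(x)^2=(x-u_i)^2+r_i^2. \tag{1}$$

Here $t_i^{\rm comp}\ge0$ is the computation time, $s_i>0$ is the payload in nats per unit bandwidth, and $\Gamma_i>0$ is the SNR at unit distance.

### A. Straggler Order Statistics and Coverage

Each round draws $K$ clients i.i.d. from a distribution $q$. With the clients sorted by latency and $Q_i\triangleq\sum_{j\le i}q_j$, the wall-clock objective is

$$J(q,x)\triangleq\underbrace{\sum_{i=1}^N(Q_i^K-Q_{i-1}^K)\,t_i(x)}_{f(q,x)}\ \underbrace{\Big(\omega\sum_{i=1}^N\frac{c_i}{q_i}+\nu\Big)}_{g(q)}. \tag{2}$$

As in [1, Algorithm 1], the positive constants $c_i,\omega,\nu$ are inputs. Let $p_i>0$ be the aggregation weights, which sum to one, and fix $\eta\in(0,1)$. We minimize $J$ over positions $x$ and distributions $q$ under one of two coverage rules:

$$\textbf{(PF)}\quad q_i\ge\eta p_i\ \ \forall i,\qquad\qquad \textbf{(PB)}\quad \eta p_i\le q_i\le p_i/\eta\ \ \forall i.$$

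The floors in (PF) are those proposed in [1]. The caps in (PB) are our addition. They keep each importance weight $p_i/q_i$ in $[\eta,1/\eta]$ and limit the load on fast clients.

The envelope objective $J^\star(x)$ is the minimum of $J(\cdot,x)$ over the feasible distributions. A position is *$\epsilon$-optimal* if $J^\star(x)\le(1+\epsilon)\min J^\star$. In statements about running time, $\eta$ and the data are rational, and $n$ is the input length in bits. Implied constants may depend on $K$ and $\eta$.

**Definition 1.** A *valley* of a continuous function is a closed interval on which its minimum is smaller than both endpoint values.

Every valley of $J^\star$ contains an interior local minimizer $x$. If $q$ is optimal at $x$, then $J(q,\cdot)\ge J^\star$ with equality at $x$. Under a fixed ordering this gives

$$\sum_i(Q_i^K-Q_{i-1}^K)\,t_i'(x)=0, \tag{3}$$

which is the equation whose roots are enumerated in [1].

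### B. Additive Form

It is easier to design a sum than a product. An *additive model* consists of weights $p$ and a function

$$F(q,x)=\sum_{i=1}^N\frac{c_i}{q_i}+T(x)-\sum_{i=1}^{N-1}\Delta_i(x)\,Q_i^K,\qquad x\in[0,1]. \tag{4}$$

Here $c_i\ge0$, each gap $\Delta_i$ is affine and positive on $[0,1]$, and $T$ is a quadratic with leading coefficient $\kappa>0$. Let $\Xi\ge2$ bound $N$, $1/p_i$, $1/\kappa$, $1/\Delta_i(x)$ and the absolute values of all coefficients.

**Lemma 1.** There is a constant $C$ with the following property. For every additive model and every $0<\theta\le\Xi^{-C}$, some PASS instance with $L=1$ and the same $p$ satisfies $t_1(x)<\dots<t_N(x)$ on $[0,1]$ and

$$J=1+\theta F+\theta^2\mathcal R,\qquad |\mathcal R|,\ \|\nabla_q^2\mathcal R\|\le\Xi^C\quad\text{whenever }q\ge\eta p.$$

*Proof.* Write $T_i\triangleq T-\sum_{j\ge i}\Delta_j=\kappa(x-u_i)^2+T_i^0$, which defines $u_i$. Use the statistical weights $c_i+\theta$, and set

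$$r_i=1,\quad \Gamma_i=\theta,\quad s_i=\kappa\theta^2,\quad t_i^{\rm comp}=1+\theta(T_i^0-\kappa),\quad\omega=\theta,\quad\nu=1.$$

Since $1/z\le1/\ln(1+z)\le1/z+1/2$ for $z>0$, we have $0\le t_i-1-\theta T_i\le\kappa\theta^2/2$. For large $C$, the computation times are positive and the ordering is strict. Expanding (2) gives the claim. ∎

## III. Placement under Participation Floors

The first question is whether a fixed latency ordering limits the number of roots of (3) to a polynomial in $N$. It does not.

**Theorem 1.** Fix $K\ge3$ and $\eta\in(0,1)$. For every $m\ge1$, there is an instance of (PF) with $N\le2\cdot36^m+O(1)$ clients and no ordering breakpoint such that $J^\star$ has $2^{m^2}=N^{\Omega(\log N)}$ disjoint valleys.

The proof passes through a binary problem. Fix integers $M,D\ge1$, a linear order $\prec$ on $\{1,\dots,M\}$, and affine functions $l_0,\dots,l_M$. An *inversion* of $y\in\{0,1\}^M$ is a pair $i\prec j$ with $y_i=0$ and $y_j=1$. Call $y$ *admissible* if it has no inversion with $|i-j|\le D$, and define

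$$W(x)\triangleq x^2+l_0(x)+\min_{y\ \rm admissible}\ \sum_{k=1}^Ml_k(x)\,y_k. \tag{5}$$

**Lemma 2.** For $D=(3^m-1)2^m$ and $M=D^2$, some function of the form (5) has $2^{m^2}$ strict local minima in $(0,1)$.

*Proof.* See Appendix A. ∎

Lemma 2 adapts the three-copy recursion of [8]–[10] so that the resulting pieces touch one parabola. The main issue is whether client sampling can impose the admissibility constraints.

**Lemma 3.** Fix $K\ge3$ and $\eta\in(0,1)$. For every function (5) and every $\tau>0$, there are an additive model with $2M+O(1)$ clients and constants $a\in\mathbb R$, $\delta>0$ such that

$$\Big|\min_{q\ge\eta p}F(q,x)-a-\delta W(x)\Big|\le\tau\delta,\qquad x\in[0,1].$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Take disjoint valleys around the minima in Lemma 2, and let $4\tau$ be less than their smallest depth. Apply Lemma 3, and then Lemma 1 with $\theta\,\Xi^C\le\tau\delta$. An increasing affine image of $J^\star$ is then within $2\tau$ of $W$, so every valley persists. ∎

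**Remark 1.** In Lemma 3, a client held at its floor and the next slower client form a switch with two nearly optimal states. The tail-latency premium of [1] couples these switches. The scales are chosen so that the coupling is decisive up to distance $D$ and negligible beyond it.

**Remark 2.** The numbers in this construction span a doubly exponential range. Theorem 1 thus bounds the number of candidates in terms of $N$, but gives no bound in terms of the input length.

## IV. Placement under Two-Sided Coverage: Lower Bound and Approximation

We next ask whether some other method could avoid enumeration. Call an instance of (PB) *regular* if it has no ordering breakpoint and $J(\cdot,x)$ is strictly convex on the feasible set for every $x$. Regular instances are free of both difficulties identified in [1]. Recall that ETH asserts that, for some $s>0$, 3-SAT on $v$ variables cannot be decided in time $O(2^{sv})$ [13].

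**Theorem 2.** Fix $K\ge2$ and a rational $\eta\in(0,1)$.

(i) For all large $m$, there is a regular instance of (PB) of input length $2^{O(m)}$ such that $J^\star$ has $2^{m^2}$ disjoint valleys.

(ii) Under ETH, there is $\gamma>0$ such that no deterministic algorithm finds an $\epsilon$-optimal position for all regular instances and all $\epsilon\in(0,1)$ in time $O(n^{\gamma\log n}\epsilon^{-\gamma})$.

In particular, ETH excludes any running time polynomial in $n$ and $\log(1/\epsilon)$.

### A. Encoding an Assignment in the PA Position

Take a 3-CNF formula on $m^2$ variables, $m\ge3$, and split the variables into $m$ equal blocks. In this section, set

$$B\triangleq2^m,\qquad M\triangleq3^mm^3,\qquad\Lambda\triangleq(4BM)^4,\qquad\zeta\triangleq\Lambda^{-4m-5}.$$

An assignment is a vector $d\in\{1,\dots,B\}^m$, represented by the position $X(d)\triangleq\sum_kd_k\Lambda^{-k}$. Reading assignments from the digits of a scalar also appears in [12], and simulating a computation by quadratic terms of decreasing weight appears in [14]. Here the computation must use only nearest-neighbor coupling, and its own cost must cancel exactly.

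For $\Phi\in\mathbb R^M$, put $\Phi_0\triangleq0$ and $\|\Phi\|^2\triangleq\sum_{j=1}^M(\Phi_j-\Phi_{j-1})^2=\Phi^\top A\Phi$. Consider functions

$$\mathcal E(\Phi,x)=\tfrac12\|\Phi\|^2+C_0+\sum_{r=1}^R\frac{\beta_r}{2}\Big(\varsigma_r\big(\Phi_{j_r}-l_r(x)\big)\Big)_+^2, \tag{6}$$

where $\beta_r\ne0$, $\varsigma_r=\pm1$ and $l_r$ is affine. Let $V(x)\triangleq\inf_\Phi\mathcal E(\Phi,x)$.

**Lemma 4.** In time $2^{O(m)}$ one can construct a function (6), with $O(m^2)$-bit coefficients and $\sum_r|\beta_r|=O(M^{-3})$, such that:

(i) $V(X(d))\le0$ for every satisfying assignment $d$;

(ii) if $V(x)<\zeta$, then $|x-X(d)|\le0.3\Lambda^{-m}$ for some satisfying assignment $d$.

*Proof.* See Appendix C. ∎

Each term of the sum in (6) now becomes one client that operates near its floor or its cap.

**Lemma 5.** For large $m$, one can compute from this function, in time $2^{O(m)}$, a number $\sigma=2^{-O(m^2)}$ and an additive model with $N=R+1$ and $\Xi=2^{O(m^2)}$ with the following properties. On the feasible set of (PB), the Hessian of $F$ in $(q_1,\dots,q_R)$ is at least the identity, and

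$$\big|\min_qF(q,x)-\sigma^2V(x)\big|\le\sigma^2\zeta/10,\qquad x\in[0,1].$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $\theta=2^{-O(m^2)}$ small enough that $\theta N\Xi^C\le\sigma^2\zeta/10$. The resulting instance is regular and has $n=2^{O(m)}$. With $\epsilon\triangleq\theta\sigma^2\zeta/5=2^{-O(m^2)}$,

$$|J^\star(x)-1-\theta\sigma^2V(x)|\le\epsilon.$$

Hence $J^\star(X(d))\le1+\epsilon$ for every satisfying $d$. At every position farther than $0.3\Lambda^{-m}$ from all these points, $J^\star\ge1+4\epsilon$.

The points $X(d)$ are distinct multiples of $\Lambda^{-m}$ in $(0,1)$. For the formula with no clauses, the intervals of radius $0.4\Lambda^{-m}$ around them are disjoint valleys. This proves (i).

If the formula is satisfiable, an $\epsilon$-optimal position has value at most $(1+\epsilon)^2<1+4\epsilon$. Rounding it to a multiple of $\Lambda^{-m}$ yields a satisfying assignment. An algorithm as in (ii) would therefore decide the formula in time $2^{O(m)+C'\gamma m^2}$, with $C'$ independent of $\gamma$. Any formula on $v$ variables can be padded to $m^2=v+O(\sqrt v)$ variables, so $\gamma<s/C'$ contradicts ETH. ∎

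### B. Approximate Placement

Finally, we show that a power of $1/\epsilon$ is also sufficient. The method combines a position grid with the standard trimming of a dynamic program [15].

**Proposition 1.** Fix $K\ge1$ and a rational $\eta\in(0,1)$. For (PF) and (PB), a feasible pair $(q,x)$ within a factor $1+\epsilon$ of the optimum can be computed in time polynomial in $n$ and $1/\epsilon$.

*Proof.* See Appendix E. ∎

**Remark 3.** The hard instances have low SNR, nearly equal latencies and shallow valleys. They limit what an algorithm can guarantee, and are not meant to describe typical deployments. For a moderate target accuracy, Proposition 1 gives a guarantee that needs neither root enumeration nor a global inner solver.

## V. Conclusions

This paper established limits on exact placement of one PA in coverage-constrained FL. Under participation floors with $K\ge3$, the candidate list can be superpolynomial in $N$ although the latency ordering never changes. Under floors and caps with fixed $K\ge2$, polynomial dependence on $1/\epsilon$ is achievable and, assuming ETH, unavoidable for algorithms polynomial in the input length. We did not determine the best exponent, and we proved no running-time lower bound for arbitrary algorithms under floors alone. Our lower bounds make no claim about unconstrained sampling.

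## Appendix A: Proof of Lemma 2

Symbols introduced in an appendix are local to it. Put $B=2^m$.

A *system* prescribes a step set, $\{0,1\}$ or $\{0,-1\}$, for each of finitely many times. A *path* is an integer sequence $\sigma_0,\sigma_1,\dots$ with these steps. A *score* is a function of the form $\sum_t\phi_t(\sigma_t)$. The *cost* of a path is $x^2$, plus a score, plus $x$ times another score.

*Claim.* For every $k\ge0$ and finite $\Sigma\subset\mathbb Z$, there are a system of length $D_k=(3^k-1)B$, a cost, a score $\varrho$, and $B^k$ points $X\in(0,1)$ with the following property. For each $X$ and each start $\sigma\in\Sigma$, the cheapest path at $x=X$ is unique, ends at $\sigma$, has cost function $(x-X)^2$, and has $\varrho=\sigma X$.

For $k=0$, take $X=1/2$, the cost $(x-1/2)^2$, and $\varrho=\sigma_0/2$.

For the inductive step, take the level-$k$ system for all starts within distance $D_{k+1}$ of $\Sigma$. Concatenate one copy, $B$ optional up-steps, a second copy, $B$ optional down-steps, and a third copy. Let $b_t,b_t'\in\{0,1\}$ indicate the optional steps taken. Put $e=\sum_tb_t$ and $\hat e=\sum_t(2t-1)b_t$, and define $e',\hat e'$ likewise. These are scores, and $\hat e\ge e^2$ with equality exactly when the ones come first.

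Let $\varrho^1,\varrho^2,\varrho^3$ be the scores $\varrho$ of the copies. The new cost is the average of their costs plus

$$\tfrac{\lambda^2}{2}(\hat e+\hat e')-\lambda\big[(e+e')x-(2\varrho^2-\varrho^1-\varrho^3)\big].$$

At $\lambda=0$ and $x=X$, a path is cheapest exactly when it follows the distinguished path for $X$ in each copy. There are finitely many paths. Hence, for small $\lambda>0$, every cheapest path at $x=X+\lambda d$, $d\in\{1,\dots,B\}$, is also of this kind. On such paths $2\varrho^2-\varrho^1-\varrho^3=(e+e')X$, so the cost is

$$\tfrac12(x-X-\lambda e)^2+\tfrac12(x-X-\lambda e')^2+\tfrac{\lambda^2}2(\hat e-e^2+\hat e'-e'^2).$$

The unique optimum has $e=e'=d$, with the ones first. It ends at $\sigma$ and has cost function $(x-X-\lambda d)^2$. Since $\sigma+e$ is the height at which it enters the second copy,

$$\varrho^1+\tfrac\lambda2\big[(\sigma+e)^2-\sigma^2-\hat e\big]=\sigma(X+\lambda d)$$

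is given by a score. This proves the claim.

Now take $k=m$ and $\Sigma=\{0\}$. The minimum cost has a strict local minimum at each $X$. By adding to $\sigma_t$ the number of down-step times up to $t$, we may assume that all step sets are $\{0,1\}$.

For $1\le t,h\le D$, let $y_{t,h}$ indicate that $\sigma_t\ge h$. Give this variable the index $tD-h+1$, and let $\prec$ sort the variables by increasing $2h-t$, breaking ties arbitrarily.

Indices at distance at most $D$ belong to equal or adjacent times, and a path has no inversion among such pairs. Conversely, admissibility gives

$$y_{t,h+1}\le y_{t,h},\qquad y_{t+1,h+1}\le y_{t,h}\le y_{t+1,h}.$$

Thus an admissible $y$ encodes heights with increments in $\{0,1\}$. Every function of $\sigma_t$ is then affine in $y$, and a large cost on $y_{1,2}$ enforces $\sigma_1\le1$. Hence the minimum cost has the form (5). ∎

## Appendix B: Proof of Lemma 3

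Asymptotic notation refers to $\delta\to0$, with $K$ and the data in (5) fixed. We write $\asymp$ for equality up to positive constant factors.

*Step 1: A function with a quartic minimum.* Let $P(\alpha)=w\alpha^{K-1}+(\alpha+K)^{K-1}$, $Y=(1-\alpha)^2P$ and $k_0=\frac{K-1}{K+1}$. Differentiation gives

$$Y'=(K+1)(1-\alpha^2)(\alpha+K)^{K-2}\,(w\rho-1),\qquad \rho(\alpha)=\Big(\frac{\alpha}{\alpha+K}\Big)^{K-2}\frac{k_0-\alpha}{1+\alpha}.$$

Since $K\ge3$, $\rho$ vanishes at $0$ and at $k_0$, and $(\ln\rho)''<0$ between them. So $\rho$ has a unique maximizer $\bar\alpha$ on $[0,1]$, and this maximum is nondegenerate. Set $w=1/\rho(\bar\alpha)$. Then $Y'<0$ on $[0,1)$, except for a double zero at $\bar\alpha$.

Put $c=Y(\bar\alpha)$, $R=(K+1)/\bar\alpha$, and

$$h(\alpha,\alpha')=\frac{c}{R\alpha'-K-\alpha}-\frac{w\alpha^K+(\alpha+K)^K}{K}.$$

Then $\partial_\alpha h(\alpha,\bar\alpha)=(c-Y)/(1-\alpha)^2$. Hence $\bar\alpha$ is the unique minimizer of $h(\cdot,\bar\alpha)$ on $[0,1)$, and for some $\kappa>0$,

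$$h(\alpha,\bar\alpha)=h(\bar\alpha,\bar\alpha)+\kappa(\alpha-\bar\alpha)^4+O(|\alpha-\bar\alpha|^5).$$

Also, $\partial_\alpha\partial_{\alpha'}h<0$.

The ratio of the second derivative to the first at $\bar\alpha$ differs between $\alpha^K$ and $(\alpha+K)^K$. So the span of $1,\alpha^K,(\alpha+K)^K$ contains functions $U_j=(\alpha-\bar\alpha)^j+O(|\alpha-\bar\alpha|^3)$ for $j=1,2$.

*Step 2: The clients.* Define

$$\lambda_k=\delta^{5^k},\qquad e_k=\prod_{i=k}^{k+D-1}\lambda_i^{-2},\qquad\Lambda_k=\frac{e_k}{\kappa\lambda_k^4},\qquad\mu_k=\frac{R^{k-M-1}}{\bar\alpha}.$$

Then $\Lambda_{k-1}/e_k=\lambda_{k-1}^{-6}\lambda_{k+D-1}^2/\kappa\to0$.

Take $2M+1$ clients. Client $2k$ has floor $K\mu_k$ and $c_{2k}=0$. The odd clients have floor zero until Step 6, with $c_1=0$ and $c_{2k+1}=\Lambda_k\mu_kc$. Terms with $c_i=0$ are omitted from (4).

At a minimizer every even client is at its floor, because moving its excess to the preceding client lowers (4). Write $Q_{2k-1}=\mu_k\alpha_k$. Then $\alpha_{M+1}=\bar\alpha$, and

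$$Q_{2k}=\mu_k(\alpha_k+K),\qquad q_{2k+1}=\mu_k(R\alpha_{k+1}-K-\alpha_k).$$

For any $\vartheta\in[-1,1]^M$, we can therefore choose the gaps so that (4) equals, up to a term independent of $q$,

$$\mathcal H=\sum_{k=1}^M\Lambda_k\big[h(\alpha_k,\alpha_{k+1})-2\kappa\lambda_k^2U_2(\alpha_k)+\kappa\vartheta_k\lambda_k^3U_1(\alpha_k)\big].$$

These gaps are affine in $\vartheta$ and positive for small $\delta$.

*Step 3: Two states per pair.* Put $\alpha_k=\bar\alpha+\lambda_k\xi_k$. Since $\lambda_{k+1}=\lambda_k^5$, the $k$th term of $\mathcal H$ is a constant plus

$$e_k\big[\varphi_{\vartheta_k}(\xi_k)+o(1)\big],\qquad\varphi_\vartheta(\xi)=\xi^4-2\xi^2+\vartheta\xi. \tag{7}$$

The error tends to zero in $C^2$ on bounded sets of $(\xi_k,\xi_{k+1})$, uniformly in $\vartheta$.

Let $I_0=[-\frac54,-\frac34]$ and $I_1=[\frac34,\frac54]$. On each interval $\varphi_\vartheta''\ge11/4$, and $\varphi_\vartheta'$ is negative at the left end and positive at the right end. So the two local minima of $\varphi_\vartheta$ are interior to these intervals.

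Every global minimizer of $\mathcal H$ has all $\xi_k\in I_0\cup I_1$. We show this by descending induction on $k$, starting from $\xi_{M+1}=0$. Compare the minimizer with points that have the same $\alpha_j$ for $j>k$, a bounded $\xi_k$, and $\alpha_j=\bar\alpha$ for $j<k$. The terms below $k$ are $O(\Lambda_{k-1})$ at these points and are at least $-O(\Lambda_{k-1})$ everywhere. Thus the minimizer's $k$th term exceeds theirs by at most $o(e_k)$.

By Step 1, this forces $\alpha_k\to\bar\alpha$. The quartic growth of $h$ then makes $\xi_k$ bounded, and (7) places it in $I_0\cup I_1$. Consequently,

$$\min\mathcal H=\min_{y\in\{0,1\}^M}E(y),\qquad E(y)\triangleq\min_{\xi\in\prod_kI_{y_k}}\mathcal H .$$

*Step 4: Interactions.* Let $\partial_kE$ denote the change in $E$ when $y_k$ goes from $0$ to $1$. We claim that for $i<j$, uniformly in $\vartheta$ and the other bits,

$$-\partial_i\partial_jE\asymp w_{ij}\triangleq e_i\prod_{k=i}^{j-1}\lambda_k^2. \tag{8}$$

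For $(\xi_i,\xi_j)\in[-\frac54,\frac54]^2$, let $G(\xi_i,\xi_j)$ be the minimum of $\mathcal H$ over the other variables in their intervals. The Hessian of $\mathcal H$ in $\xi$ is tridiagonal. It satisfies $-\mathcal H_{k,k+1}\asymp e_k\lambda_k^2$, and $\mathcal H_{kk}\asymp e_k$ for $k\ne i,j$. In these rows the off-diagonal entries are $o(e_k)$.

Together with (7), this shows that the partial minimizer is unique and interior, so $G$ is smooth. The Schur complement formula gives

$$-\frac{\partial^2G}{\partial\xi_i\,\partial\xi_j}=\frac{\prod_{k=i}^{j-1}|\mathcal H_{k,k+1}|}{\det(\mathcal H_{kl})_{i<k,l<j}}\asymp w_{ij}.$$

Hence $G$ is within $O(w_{ij})$ of a separable function, which gives the upper bound in (8).

For the lower bound, let $(a,b)$ and $(a',b')$ minimize $G$ on $I_1\times I_0$ and $I_0\times I_1$, respectively. Then

$$-\partial_i\partial_jE\ge G(a,b)+G(a',b')-G(a,b')-G(a',b).$$

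The right side is the integral of $-\partial^2G/\partial\xi_i\partial\xi_j$ over a rectangle of area at least $9/4$. This proves (8).

By the choice of $e_i$, we have $w_{ij}\ge1$ for $j-i\le D$, and $w_{ij}\le\delta^2$ otherwise.

*Step 5: Tuning.* By (7),

$$\partial_kE/e_k=\min_{I_1}\varphi_{\vartheta_k}-\min_{I_0}\varphi_{\vartheta_k}+o(1).$$

The main term is odd and strictly increasing in $\vartheta_k$.

The Poincaré–Miranda theorem [16] states that a continuous map $[-1,1]^M\to\mathbb R^M$ has a zero if, for every $k$, its $k$th component is negative on the face $\vartheta_k=-1$ and positive on the face $\vartheta_k=1$. Let $y^{(k)}$ be the indicator of $\{i:i\prec k\}$. We obtain $\vartheta^0$ with $\partial_kE(y^{(k)})=0$ for all $k$, and necessarily $\vartheta^0=o(1)$.

We now use the greedy telescoping for submodular functions [17]. Build $y$ by switching on its ones in the order $\prec$. The increment for $j$ differs from $\partial_jE(y^{(j)})=0$ by one term $-\partial_i\partial_jE$ for each inversion $(i,j)$. By (8), $E(y)-E(0)$ is $O(\delta^2)$ for admissible $y$, and is at least a positive constant for all other $y$. Let $a=E(0)$.

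Set $\vartheta_k(x)=\vartheta_k^0+\delta l_k(x)/(2e_k)$. This adds $\frac\delta2\sum_kl_k(x)(\xi_k+o(1))$ to $\mathcal H$. Both before and after the change, the minimizer that defines $E(y)$ has $\xi_k=2y_k-1+o(1)$. Hence $E(y)$ changes by $\delta\sum_kl_k(x)(y_k-\frac12)+o(\delta)$.

Choose $T$ so that $F=\mathcal H+\delta\big(x^2+l_0+\frac12\sum_{k\ge1}l_k\big)$. Its leading coefficient is $\delta>0$, and uniformly in $x$,

$$\min_qF=a+\delta W(x)+o(\delta).$$

*Step 6: The prescribed value of $\eta$.* Let $\bar q$ be the distribution with all $\alpha_k=\bar\alpha$. Fix $\delta$ so small that the error above is at most $\tau\delta/2$ and every minimizer satisfies $q>\eta\bar q$.

For a small constant $c'>0$, the function $\pi(Q)=c'/(1-Q)-Q^K$ has a unique minimizer $Q^\circ$ on $[0,1)$, and $Q^\circ>0$. Indeed, it takes negative values and has only two stationary points.

Multiply all floors and all $c_i$ by $Q^\circ$, and divide all gaps by $(Q^\circ)^K$. Append a slowest client with statistical weight $\Lambda c'$ and gap $\Lambda$. In terms of the old clients, the new objective is $F(q/Q^\circ,x)+\Lambda\pi(Q_N)$.

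Now let $\Lambda\to\infty$. By compactness and lower semicontinuity, the new minimum less $\Lambda\pi(Q^\circ)$ converges uniformly to the old minimum, and the new minimizers approach the scaled old ones. So for large $\Lambda$ they satisfy $q>\eta\bar q$, where $\bar q$ is replaced by $(Q^\circ\bar q,1-Q^\circ)$.

After $O(1)$ repetitions, with total added error at most $\tau\delta/2$, the floors sum to some $\phi\in(0,\eta)$. Give each client whose floor is still zero the floor $\frac{\eta-\phi}{1-\phi}\bar q_i<\eta\bar q_i$. This removes no minimizer and makes the floors sum to $\eta$. Dividing the floors by $\eta$ defines $p$. ∎

## Appendix C: Proof of Lemma 4

Write $\langle\Phi,\Psi\rangle=\Phi^\top A\Psi$, and note that $|\Phi_j|\le\sqrt M\|\Phi\|$.

*Step 1: Orthogonal profiles.* For $1\le k\le m$, let $S_k$ consist of the sites $j\le M$ divisible by $3^{k-1}$ but not by $3^k$. The $m^3$ multiples of $3^m$ are *test sites*.

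Assign to each test site three blocks $a<b<c$, using every triple at least once. The *code* of $d$ at that site is the integer $d_a+Bd_b+B^2d_c$, which determines the three blocks. A code is *bad* if these blocks falsify a clause.

Define $v_k$ first on the multiples of $3^k$:

- At site $0$, it is zero.
- On $S_l$ with $l>k$, it equals $\Lambda^{-k-l}$.
- At a test site, it equals $\Lambda^{-2m-2}$ times the coefficient of $d_k$ in the code.

Extend $v_k$ as a constant within distance $3^{k-1}$ of each such site, and linearly in between. Then $0\le v_k\le\Lambda^{-2k-1}$.

The vector $\rho_k\triangleq Av_k$ is supported on $S_k$, its entries have magnitude at most $4\Lambda^{-2k-1}$, and $\sum_j\rho_{k,j}=v_{k,1}=0$. For $l<k$, the vector $v_l$ is constant on $S_k$, so $\langle v_l,v_k\rangle=0$.

*Step 2: The function.* Let $S(z)=2z_+^2-4(z-\frac12)_+^2+2(z-1)_+^2$ and $\chi(z)=S(10z+2)-S(10z-1)$. Then $0\le\chi\le1$, with $\chi=1$ for $|z|\le0.1$ and $\chi=0$ for $|z|\ge0.2$.

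Put $P_k=\Lambda^{-4k-1}$, which exceeds $\frac12B^2\|v_k\|^2$, and define

$$H(z)=\tfrac52\sum_{e=1}^B\big[(z-e+0.6)_+^2-(z-e+0.4)_+^2\big],$$

$$G_k(z)=P_k-\sum_{e=1}^B\big(P_k-\tfrac12e^2\|v_k\|^2\big)\chi(z-e).$$

Thus $G_k\ge0$ and $0\le H'\le B$. Moreover, $H'=e$ within distance $0.4$ of each $e\in\{1,\dots,B\}$.

Set $z_j=\Lambda^kx-\Lambda^{2k}\Phi_j$ on $S_k$, and $z_j=\Lambda^{2m+2}\Phi_j$ at test sites. Define

$$\mathcal L_k=\Lambda^{-2k}\sum_{j\in S_k}\rho_{k,j}H(z_j)+G_k(z_{3^{k-1}}),$$

$$\mathcal E=\tfrac12\|\Phi\|^2+\sum_{k=1}^m\mathcal L_k+\zeta\sum_{j\ \rm test}\ \sum_{e\ {\rm bad\ at}\ j}\chi(z_j-e).$$

This has the form (6), with $R=O(B^3M)$ and $|\beta_r|=O(1/\Lambda)$. The size bounds follow.

Suppose that all $z_j$ on $S_k$ are within $0.4$ of a digit $d_k$, and that $z_{3^{k-1}}$ is within $0.2$ of it. Since $\sum_j\rho_{k,j}=0$,

$$\mathcal L_k\ge-d_k\langle v_k,\Phi\rangle+\tfrac12d_k^2\|v_k\|^2, \tag{9}$$

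with equality if $z_{3^{k-1}}$ is within $0.1$ of $d_k$. Also, writing $\Psi=\Phi-\sum_{l<k}d_lv_l$, we have

$$z_j=\Lambda^k\Big(x-\sum_{l<k}d_l\Lambda^{-l}\Big)-\Lambda^{2k}\Psi_j,\qquad j\in S_k. \tag{10}$$

*Step 3: Part (i).* Take $x=X(d)$ and $\Phi=\sum_kd_kv_k$. By (10), $|z_j-d_k|\le4B/\Lambda<0.1$ on $S_k$, so (9) is an equality for every $k$. Each test site carries its code, which is not bad. Orthogonality gives $\mathcal E=0$.

*Step 4: Part (ii).* Let $\mathcal E(\Phi,x)<\zeta$. Suppose that digits $d_1,\dots,d_{k-1}$ satisfying (9) have been found, and define $\Psi$ as above.

For $l\ge k$, the vector $\Phi-\Psi$ is constant on $S_l$. Since $H$ is $B$-Lipschitz and $\rho_l$ sums to zero, the sum in $\mathcal L_l$ has magnitude at most $4BM^{3/2}\Lambda^{-2l-1}\|\Psi\|$. With $b=8BM^2\Lambda^{-2k-1}$, orthogonality therefore gives

$$b^2\ge\zeta>\tfrac12\|\Psi\|^2-b\|\Psi\|+G_k(z_{3^{k-1}}).$$

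It follows that $\|\Psi\|<3b$ and $G_k(z_{3^{k-1}})<\frac32b^2<P_k$.

The second bound places $z_{3^{k-1}}$ within $0.2$ of some digit $d_k$. The first gives $\Lambda^{2k}|\Psi_j|<0.1$. By (10), all $z_j$ on $S_k$ are within $0.4$ of $d_k$, and

$$\Big|x-\sum_{l\le k}d_l\Lambda^{-l}\Big|\le0.3\Lambda^{-k}.$$

Thus (9) holds for $k$, and the induction continues.

After $m$ steps, put $\Psi=\Phi-\sum_{k\le m}d_kv_k$. Then $\frac12\|\Psi\|^2$ plus the test terms is less than $\zeta$. So each test value $z_j$ is within $\sqrt{2M/\Lambda}<0.1$ of its code. A bad code would contribute $\zeta$, so no code is bad. Every clause lies within some triple of blocks, and hence $d$ is satisfying. ∎

## Appendix D: Proof of Lemma 5

Asymptotic notation refers to $m\to\infty$.

*Step 1: Passing to cumulative sums.* For each $\beta_r>0$, substitute $u_+^2=u^2-(-u)_+^2$ in (6). The full squares and $\frac12\|\Phi\|^2+C_0$ form a convex quadratic in $(\Phi,x)$. Complete the square by translating $\Phi$ by an affine function of $x$. With new signs and new affine functions,

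$$\mathcal E=\Pi(x)+\tfrac12\Phi^\top A'\Phi-\sum_r\frac{|\beta_r|}2\Big(\varsigma_r\big(\Phi_{j_r}-l_r(x)\big)\Big)_+^2.$$

Here $\Pi$ is a convex polynomial of degree at most two, and $A'-A$ is a nonnegative diagonal matrix with trace $O(M^{-3})$. Hence $A\preceq A'\preceq(1+O(M^{-2}))A$.

Let $a_j$ be the leading principal minor of $A'$ of order $j-1$. Comparison with $A$ gives $j\le a_j\le2j$ for $j\le M$, and $a_{M+1}\ge1$. The $LDL^\top$ factorization of this tridiagonal matrix gives

$$(A'^{-1})_{ij}=a_ia_j\sum_{k=\max(i,j)}^M\frac1{a_ka_{k+1}}.$$

Sort the terms by $j_r$ and use

$$-\tfrac{|\beta|}2(\varsigma u)_+^2=\min_{\varsigma y\ge0}\Big(\frac{y^2}{2|\beta|}-yu\Big).$$

Minimize over $\Phi$, and put $z_r=a_{j_r}y_r$ and $Z_r=\sum_{s\le r}z_s$. This yields

$$V(x)=\Pi(x)+\min_{\varsigma_rz_r\ge0}\ \sum_{r=1}^R\Big(\frac{z_r^2}{2b_r}+\tilde l_r(x)z_r-\frac{w_r}2Z_r^2\Big), \tag{11}$$

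where, with $j_{R+1}=M+1$,

$$b_r=a_{j_r}^2|\beta_r|,\qquad\tilde l_r=l_r/a_{j_r},\qquad w_r=\sum_{j_r\le k<j_{r+1}}\frac1{a_ka_{k+1}}.$$

We have $\sum_rb_r=O(1/M)$ and $\sum_rw_r\le1$.

*Step 2: Matching the Hessian.* Starting from $\psi_1=1$, define for $r\le R$

$$\bar q_r=2b_r\psi_r,\qquad\psi_{r+1}=\psi_r+\frac{w_r'\,\bar Q_r}{K-1}.$$

Here $\bar Q_r=\sum_{s\le r}\bar q_s$, $\bar q_N=1-\bar Q_R$, $w_r'=w_r$ for $r<R$, and $w_R'=w_R+2\psi_N/\bar q_N$. The last step of the recursion is a linear equation for $\psi_N$. By induction, $\bar Q_r=O(1/M)$ and all $\psi_i=1+o(1)$, so $\sum_rw_r'\le4$.

Set

$$\bar c_i=\psi_i\bar q_i^2,\qquad\bar\Delta_r=\frac{w_r'}{K(K-1)\bar Q_r^{K-2}}.$$

Use these coefficients in (4) and eliminate $q_N=1-Q_R$. The $r$th derivative at $\bar q$ is

$$\psi_N-\psi_r-\sum_{i=r}^R\frac{w_i'\bar Q_i}{K-1}=0.$$

The Hessian form at $\bar q$ is $\sum_r(z_r^2/b_r-w_rZ_r^2)$, as in (11).

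*Step 3: Coverage and convexity.* Put $p_r=\bar q_r/\eta$ if $\varsigma_r=1$, and $p_r=\eta\bar q_r$ otherwise. Let $p_N=1-\sum_{r\le R}p_r$.

The constraints on the first $R$ clients force $q_N=1-o(1)$, so those on client $N$ are redundant. The feasible set is therefore a box with corner $\bar q$. Near this corner, its constraints are exactly $\varsigma_r(q_r-\bar q_r)\ge0$.

Throughout the box $q_r\le\bar q_r/\eta^2$. Also, $Z_r^2\le(\sum_sb_s)\sum_sz_s^2/b_s$ by the Cauchy–Schwarz inequality. The Hessian form is thus at least

$$\eta^6\sum_r\frac{z_r^2}{b_r}-4\eta^{-2K}\max_rZ_r^2\ \ge\ (\eta^6-o(1))\sum_r\frac{z_r^2}{b_r}\ \ge\ 2\sum_rz_r^2 .$$

*Step 4: Dependence on the position.* Choose constants $\hat c_r$ and affine functions $\hat\Delta_r$, with $\hat\Delta_r\ge1$ on $[0,1]$, such that

$$-\frac{\hat c_r}{\bar q_r^2}-K\sum_{i=r}^R\hat\Delta_i(x)\,\bar Q_i^{K-1}=\tilde l_r(x),\qquad r\le R.$$

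The slopes solve a triangular system. The intercepts can be taken large enough, and the $\hat c_r$ then match the constant terms.

Let $c_r=\bar c_r+\sigma\hat c_r$, $c_N=\bar c_N$ and $\Delta_r=\bar\Delta_r+\sigma\hat\Delta_r$. Choose $T$ so that $F(\bar q,x)=\sigma^2\Pi(x)+\sigma^3x^2$. The gaps are then at least $\sigma$, and the leading coefficient of $T$ is at least $\sigma^3$.

All coefficients above, and all $1/\bar q_r$, have magnitude at most $2^{O(m^2)}$, independently of $\sigma\le1$. Take $\sigma=2^{-C'm^2}$ with a large constant $C'$. Then all $c_i>0$, and the Hessian of $F$ is at least the identity.

The gradient of $F$ at $\bar q$ is $\sigma\tilde l(x)$, so its minimizer is $\bar q+\sigma z$ with $|z|\le2|\tilde l(x)|$. The minimizer in (11) obeys the same bound. In this range only the corner constraints matter, and Taylor's theorem gives

$$\big|\min_qF-\sigma^2V\big|\le\sigma^32^{O(m^2)}\le\sigma^2\zeta/10 .$$

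Finally, the data are obtained from determinants and a bounded number of successive linear systems of order $2^{O(m)}$. They can therefore be computed exactly in time $2^{O(m)}$. ∎

## Appendix E: Proof of Proposition 1

Let $\delta$ be a small constant multiple of $\epsilon/N$.

*Positions.* Use $0$, $L$, and all points $u_i\pm r_i((1+\delta)^j-1)$, $j\ge0$, that lie in $[0,L]$. There are polynomially many. Between adjacent points, each $|x-u_i|+r_i$ changes by a factor of at most $1+\delta$, so $d_i$ changes by a factor $1+O(\delta)$. Since $\ln(1+\lambda z)\le\lambda\ln(1+z)$ for $\lambda\ge1$, the same holds for $t_i$ and for $J$. At each grid point, replace the latencies by rational approximations within a factor $1+\delta$, and sort them.

*Participation.* Restrict $q_i$ to the values $\eta p_i(1+\delta)^j$, $j\ge0$, that exceed neither one nor its cap. Process the clients in order, without imposing $Q_N=1$, using the state

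$$\Big(Q_i,\ \sum_{j\le i}t_j(Q_j^K-Q_{j-1}^K),\ \sum_{j\le i}c_j/q_j\Big).$$

After each client, retain one partial solution in each cell of a geometric grid with ratio $1+\delta$. The logarithms of the three coordinates are polynomially bounded, so there are polynomially many cells.

The increment $(Q+q)^K-Q^K$ is homogeneous of degree $K$ and has nonnegative coefficients. By induction, some retained state after $i$ clients is within a factor $(1+\delta)^{K(i+1)}$ of the optimal distribution's state in every coordinate. Among the final states whose $Q_N$ is within a factor $(1+\delta)^{K(N+1)}$ of one, select a solution $q$ with the smallest product (2). Its value is at most $1+O(N\delta)$ times the optimum at this position.

*Normalization.* Put $q'=(1-\vartheta)q+\vartheta'p$, where $\vartheta'=1-(1-\vartheta)Q_N$ and $\vartheta$ is a large constant multiple of $N\delta$. Then $q'$ sums to one and $\vartheta'/\vartheta\in[\eta,1/\eta]$, so $q'$ is feasible. Since $q\ge\eta p$, each coordinate changes by a factor $1+O(N\delta)$, and so does (2). The best pair over all grid points is the required solution. ∎
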